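# The Minimax Regret of Subgroup Discovery at Every Support Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. recently showed that, when the feature space splits into $m$ homogeneous *atoms*, some KL-optimal subgroup of support $\alpha$ consists of whole atoms and at most one fractional atom. Their theory is stated for the population distribution. We determine how much of it can be realized from $n$ samples when the target takes $k$ values. With $N=n\alpha(1-\alpha)$, the minimax regret is

$$\min\left\{\log\frac1\alpha,\ \ \sqrt{\frac mN}\,\log\frac1\alpha+\log\left(1+\frac{k}{n\alpha\log(e+N/m)}\right)\right\}$$

up to absolute constants. This holds for all $n$, $k$, $\alpha$ and all $m$ above an absolute constant, and the lower bound applies even when the true atoms are given. Maximizing the empirical divergence can be improved by a factor of order $\log(e+N/m)$, and by no more. Finding the best subgroup is therefore strictly harder than estimating the deviation of a given one, where the gain is of order $\log N$. We also prove an all-or-nothing threshold: with slightly too few samples, no method recovers any fixed fraction of the deviation of an almost perfect subgroup.

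## 1 Introduction

In subgroup discovery, an analyst looks for a region $Q$ of the feature space on which a target $Y$ behaves unusually. A hospital, for instance, may look for a group of patients whose diagnoses differ from those of its patients overall. We measure the deviation by
$$d(Q)=\mathrm{KL}\big(P(Y\mid X\in Q)\,\|\,P(Y)\big)$$
and require support $P(X\in Q)\ge\alpha$.

**From the population to a sample.** Yang et al. [1] reduce this problem to a finite search over atoms, which are regions where the conditional law of $Y$ is constant. Their method, AtomSD, estimates the atoms and then searches greedily for a union with large empirical divergence. One purpose of the support constraint is statistical reliability, which they examine by bootstrapping the scores of individual subgroups.

**Research gap.** There are exponentially many candidates, and the reliability of each score does not settle the reliability of the choice among them. We ask: *given the true atoms and unlimited computation, how close can a learner come to the optimal deviation?*

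**Our approach.** Rare target values bias the empirical divergence. For one subgroup, much of this bias can be removed at the price of extra variance. A learner, however, must make a separate decision about each atom. We construct instances in which the objective decouples across atoms, so that each decision is a hard estimation problem with only about $N/m$ observations. We then give a score whose uniform error matches this lower bound.

**Contributions.**

- We determine the minimax regret jointly in the sample size, the number of atoms, the number of target values and the support threshold (Theorem 3.3).
- We show that below $n\asymp k/\log k$ even a constant-factor approximation is impossible (Theorem 3.5).
- We give a bias-corrected score that attains the minimax rate, and we determine how much is lost without the correction (Theorem 4.1 and Proposition 4.2).

## 2 Related work

The closest results concern a single functional. Estimating entropy on $k$ symbols takes order $k/\log k$ samples [4, 5, 6]. Han, Jiao and Weissman [2] and Bu et al. [3] find the minimax error for one KL divergence from two independent samples. With sample sizes $n\alpha$ and $n$, and likelihood ratio at most $1/\alpha$, their rate reads
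$$\frac{k}{n\alpha\log k}+\frac{\log(1/\alpha)}{\sqrt{n\alpha}},$$
under conditions that include $1/\alpha\gtrsim\log^2k$ and $n\alpha\gtrsim k/\log k$. They do not study selection. The natural extension, which multiplies the second term by $\sqrt m$ and leaves the first unchanged, turns out to be false.

Sampling guarantees for subgroup discovery go back to Scheffer and Wrobel [10], and plug-in bounds are known for the information bottleneck [11]. Minimax theories of treatment choice [12] and subgroup selection [13] concern conditional means. Our $\sqrt{m/N}$ term is the analogue of the rate in [12].

We borrow several tools. The lower bounds combine an Assouad-type argument with moment matching of Poisson mixtures, size-biased priors and Chebyshev extrapolation, as in [4, 5, 7]. The score uses the Poisson-smoothed Good–Toulmin estimator of Orlitsky, Suresh and Wu [8] and their analysis of its bias. Such smoothing was applied to additive functionals in [9]. Rewriting $a\log p$ as $(a/p)\,p\log p$ is discussed in [3].

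## 3 Theory

We use the partition-based model of [1]. The feature space is partitioned into atoms $S_i$ of mass $\pi_i$. On $S_i$, the target has a fixed law $P_i$ on $k$ values, which we call *symbols*. Atoms are divisible, meaning that they have subsets of every smaller mass. Let $D(\alpha)$ be the largest deviation among subgroups of support at least $\alpha$.

**Definition 3.1 (Minimax Regret).** A learner knows $P_X$ and the atoms. It receives $n$ independent samples, may randomize, and returns a subgroup $\hat Q$ of support at least $\alpha$. We set
$$R(n,m,k,\alpha)=\sup_{P_X,\{S_i\}}\ \inf_{\hat Q}\ \sup_{\{P_i\}}\ \mathbb E\big[D(\alpha)-d(\hat Q)\big],$$
where the partition has at most $m$ atoms.

Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. Throughout,
$$\ell=\log\frac1\alpha,\qquad \beta=\min(\alpha,1-\alpha),\qquad N=n\alpha(1-\alpha),\qquad L=\log\Big(e+\frac Nm\Big).$$
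We use freely that $N\asymp n\beta$, $\ 1-\alpha\le\ell$, and $(1+\ell)\beta\asymp\alpha\ell$.

**Subgroups as minimizers of a cost.** Write $p_y=P(Y=y)$, $q_y=P(X\in Q\mid Y=y)$ and $\eta(q)=q\log(1/q)$. If $Q$ has support $\alpha$, Bayes' rule gives
$$d(Q)=\ell-\frac{\mathrm{cost}(Q)}{\alpha},\qquad \mathrm{cost}(Q)=\sum_y p_y\,\eta(q_y).\tag{1}$$
In particular, $0\le d(Q)\le\ell$. Equivalently, $d(Q)=\sum_yp_yf(q_y/\alpha)$ with $f(u)=u\log u-u+1$.

The deviation depends only on the fractions $x_i=P(X\in Q\mid X\in S_i)$. We call the vertices of the polytope $\{x\in[0,1]^m:\sum_i\pi_ix_i=\alpha\}$ *candidates*, and we fix a subgroup realizing each. The next lemma is the structure theorem of [1] in the form we need. All proofs are in the appendices.

**Lemma 3.2 (Reduction to Candidates).** *There are at most $e^m$ candidates, each has at most one fractional atom, and one of them is optimal. Every learner can be made to return candidates without increasing its expected regret on any instance.*

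**Theorem 3.3 (Main Result: Minimax Regret at Every Threshold).** *There is an absolute constant $m_0$ such that, for all $n\ge1$, $m\ge m_0$, $k\ge2$ and $\alpha\in(0,1)$,*
$$R(n,m,k,\alpha)\ \asymp\ \min\left\{\ell,\ \ \ell\sqrt{\frac mN}+\log\Big(1+\frac{k}{n\alpha L}\Big)\right\}.\tag{2}$$

For $\alpha\le1/2$, the quantity $N$ is within a factor of two of the expected number of training instances in the subgroup. Thus no fixed instance count makes discovery reliable. The count must be compared with both $m$ and $k$, and the two comparisons interact through $L$.

**Corollary 3.4 (Sample Complexity).** *For fixed $\alpha$ and $m\ge m_0$, the minimax regret tends to zero if and only if*
$$n\gg m+\frac{k}{\log(e+k/m)}.$$

For example, take $m\approx k/\log k$. Then $n\gg k/\log k$ samples suffice to estimate the deviation of any one subgroup. They would also suffice to find a near-optimal subgroup if the target were binary. For the $k$-valued target, finding one requires $n\gg k/\log\log k$.

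**Approximate optimality.** One might hope that a constant fraction of $D(\alpha)$ is much cheaper to obtain, at least when the signal is strong. The next theorem rules this out.

**Theorem 3.5 (All or Nothing).** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, there are a distribution $P_X$, a finite partition and a constant $c>0$ with the following property. If $k$ is large enough and $n\le ck/\log k$, then every learner has an instance on which*
$$D(\alpha)\ge\ell-\varepsilon\qquad\text{and}\qquad\mathbb E\,d(\hat Q)\le\varepsilon.$$

On the same partition, the regret can be made to vanish once $n\gg k/\log k$.

**Remark 3.6 (Continuous Targets).** Replacing symbols by disjoint intervals transfers both theorems to densities that are histograms on $k$ common bins. If the densities are unrestricted, we may take $k$ arbitrarily large, so the conclusion of Theorem 3.5 holds at every sample size. For continuous targets, the partition-based model alone therefore supports no finite-sample guarantee.

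## 4 Learning a subgroup with minimax regret

The learner draws a Poisson number with mean $n'=n/2$ and uses that many samples. If the number exceeds $n$, it returns an arbitrary candidate. Let $B_y$ be the number of occurrences of symbol $y$, and let $A_y$ be the number of these that fall in $Q$.

**Step 1: Correcting the function $j\log j$.** Put $b=L/8$. For integers $j\ge0$, define
$$h_t(j)=\begin{cases}(1-t)^j,&0<t\le1,\\ (1-t)^j\Pr\big(\mathrm{Poi}(b/t)\ge j\big),&t>1,\end{cases}\qquad \zeta(j)=\int_0^\infty\frac{h_t(j)-e^{-tj}}{t^2}\,dt,$$
and set $g(j)=j\log j+\zeta(j)$.

**Step 2: Selecting atoms.** Return the candidate that maximizes
$$\hat d(Q)=\ell-\frac1{n'\alpha}\sum_{y:\,B_y>0}\Big(\frac{A_y}{B_y}\,g(B_y)-g(A_y)\Big).\tag{3}$$

**Theorem 4.1 (Uniform Accuracy of the Score).** *Let $P$ be any distribution with a $k$-valued target, and let $1\le m\le N$. For any fixed family $\mathcal Q$ of at most $e^m$ subgroups of support $\alpha$, and a sample of size $\mathrm{Poi}(n')$,*
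$$\mathbb E\max_{Q\in\mathcal Q}|\hat d(Q)-d(Q)|\ \lesssim\ \ell\sqrt{\frac mN}+\log\Big(1+\frac k{n\alpha L}\Big).$$
*If $\zeta$ is replaced by $0$, the same bound holds with $L$ replaced by $1$.*

With $\zeta=0$, the score (3) is the empirical KL divergence with the sample size and the support replaced by their nominal values. We call its maximizer the *plug-in learner*. It is an idealized AtomSD, with true atoms and exact search.

**Proposition 4.2 (Regret of the Plug-in Learner).** *For $\alpha\le1/4$ and $m\ge m_0$, the worst-case regret of the plug-in learner has the order of (2) with $L$ replaced by $1$.*

In this range, no learner improves on its worst-case regret by more than a factor of order $L$. The corrected score gains this factor when $\alpha$ is fixed and $k\asymp N\ge m$.

**Remark 4.3 (Unknown Atoms).** Suppose the true partition is known only to belong to a finite family $\mathcal F$, such as a class of decision trees. Pooling the candidates of all its members gives the upper bound in (2) with $m+\log|\mathcal F|$ in place of $m$.

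## 5 Conclusion

We determined how closely a KL-optimal subgroup can be approached from a sample, at every support threshold. Bias correction helps, but its benefit is limited by the number of observations per atom. Neither a better partition estimator nor a better search removes this limit.

**Limitations and future work.** Our learner knows $P_X$, which lets it meet the support constraint exactly, and it enumerates exponentially many candidates. The lower bounds apply also to learners without these advantages. The results are worst-case, and we have not optimized the constants, some of which are very large. The corresponding rate for smooth conditional densities remains open.

## A Proofs of the upper bounds

Auxiliary notation is local to each proof.

**Proof of Lemma 3.2.** Scaling $x$ does not change $d$, so we may assume that the support is exactly $\alpha$. On the resulting polytope, $d$ is convex by (1). A vertex has at most one fractional coordinate, and the other coordinates determine it. Hence there are at most $m2^{m-1}\le e^m$ vertices. Replacing an output $x$ by a random vertex with mean $x$ needs no knowledge of the $P_i$, and it cannot decrease the expected deviation. ∎

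**Lemma A.1 (Bias Correction).** *We have $\zeta(0)=0$ and $|\zeta|\le3e^b$. For $A\sim\mathrm{Poi}(\lambda)$,*
$$|\mathbb E\,g(A)-\lambda\log\lambda|\le4\lambda\log\Big(1+\frac1{b\lambda}\Big).$$

*Proof.* Since $h_t(0)=1$, we have $\zeta(0)=0$. For $t\le1$ and $j\ge1$,
$$|h_t(j)-e^{-tj}|\le\tfrac12jt^2e^{-t(j-1)},$$
so this range contributes at most $1$ to $|\zeta(j)|$. For $t>1$, let $Z\sim\mathrm{Poi}(b/t)$. Then $|h_t(j)|\le\mathbb E\,t^Z\le e^b$, so this range contributes at most $e^b+1$.

We use the identity
$$x\log x=\int_0^\infty\frac{e^{-tx}-1+x(1-e^{-t})}{t^2}\,dt.$$
It holds because both sides vanish at $0$ and $1$ and have second derivative $1/x$. By Fubini's theorem, the bias equals $\int_0^\infty(\mathbb E\,h_t(A)-e^{-t\lambda})\,t^{-2}dt$. The integrand vanishes for $t\le1$.

For $t>1$ we follow [8]. Put $x=(t-1)\lambda$. Then $\mathbb E\,h_t(A)=e^{-\lambda}\,\mathbb E\sum_{j\le Z}(-x)^j/j!$, and Taylor's formula gives
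$$\mathbb E\,h_t(A)-e^{-t\lambda}=e^{-\lambda}\int_0^xe^{-(x-s)}\,\mathbb E\frac{(-s)^Z}{Z!}\,ds.$$
The inner expectation is $e^{-b/t}J_0(2\sqrt{bs/t})$, and the Bessel function satisfies $|J_0|\le1$. The difference is thus at most $e^{-b/t}\min(1,t\lambda)$ in absolute value.

Substituting $u=b/t$ and $z=b\lambda$ bounds the bias by
$$\frac1b\int_0^\infty e^{-u}\min(1,z/u)\,du.$$
This is at most $\lambda/z$ if $z\ge1$, and at most $\lambda(2+\log(1/z))$ if $z<1$. Each bound is at most $4\lambda\log(1+1/z)$ in its range. ∎

**Proof of Theorem 4.1.** Fix $Q$ and drop the index $y$. The counts $A$ and $A'=B-A$ are independent Poisson variables with means $\lambda=n'pq$ and $\lambda'=n'p(1-q)$. Different symbols are independent. Symbols with $q\in\{0,1\}$ contribute to neither (1) nor the sum in (3), so we discard them.

*Bias.* Let $\mathrm{err}(\lambda)$ denote the bias in Lemma A.1, and put $\mu=\lambda+\lambda'$. Since $\mathbb E[A\mid B]=qB$, a summand of (3) has mean
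$$\lambda\log(\mu/\lambda)+q\,\mathrm{err}(\mu)-\mathrm{err}(\lambda).$$
The first terms sum to $n'\,\mathrm{cost}(Q)$. Since $q\mu=\lambda\le\mu$, the other two are together at most $8\lambda\log(1+1/(b\lambda))$ in absolute value. As $\sum_y\lambda=n'\alpha$, Jensen's inequality yields
$$|\mathbb E\,\hat d(Q)-d(Q)|\le8\log\Big(1+\frac k{bn'\alpha}\Big)\lesssim\log\Big(1+\frac k{n\alpha L}\Big).\tag{4}$$
If $\zeta=0$, then $\mathbb E[A\log A]=\lambda\,\mathbb E\log(A+1)$ gives $0\le\mathrm{err}(\lambda)\le\lambda\log(1+1/\lambda)$. The same argument then proves the final bound in (4) with $L=1$.

*Fluctuation of the uncorrected part.* Put
$$\gamma=\log(1/q),\qquad u=\gamma-1+q\in[0,\gamma],\qquad\theta_0=\frac1{4(1+\ell)},\qquad v=\lambda q^{-\theta_0}\gamma(1+\gamma).$$
Write $A\log(B/A)=T-G$, where
$$T=uA+qA',\qquad G=A\log\frac A{qB}-A+qB.$$
Then $0\le G\le T$. Also $G\le B\,\mathrm{kl}(A/B\,\|\,q)$, where $\mathrm{kl}$ is the binary divergence, because the difference is the analogous nonnegative expression in $A'$ and $1-q$. Chernoff's bound, applied given $B$, shows that $\Pr(G>t)\le2e^{-t}$.

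The cumulant generating function of $T$ is $\Psi(\theta)=\lambda(e^{\theta u}-1)+\lambda'(e^{\theta q}-1)$. Since $\lambda'q=\lambda(1-q)\le\lambda\gamma$, we have $\Psi',\Psi''\le3v$ on $[-\theta_0,\theta_0]$.

We claim that $\mathbb E[G^2e^{\theta_0G}]\lesssim v$. For $v\ge1$, this follows from the tail bound. For $v<1$, it follows from
$$\mathbb E[G^2e^{\theta_0G}]\le\mathbb E[T^2e^{\theta_0T}]=e^{\Psi(\theta_0)}\big(\Psi''(\theta_0)+\Psi'(\theta_0)^2\big)\lesssim v.$$
Moreover, for $|\theta|\le\theta_0$,
$$\log\mathbb E\,e^{\theta(G-\mathbb EG)}\le\mathbb E[e^{\theta G}-1-\theta G]\le\tfrac12\theta^2\,\mathbb E[G^2e^{\theta_0G}].$$
So the centered cumulant generating functions of $T$ and $G$ are both $\lesssim v\theta^2$ on this interval.

Next, we show that $\sum_yv\lesssim(1+\ell)^2N$. For $\alpha\le1/2$, use
$$q^{1-\theta_0}\gamma(1+\gamma)\lesssim(1+\ell)^2(q+\alpha).$$
For $q\ge\alpha^2$ this holds because $\gamma\le2\ell$. For $q<\alpha^2$ it holds because the left side is $\lesssim\sqrt q$. For $\alpha>1/2$, use instead that the left side is $\lesssim1-q$. In both cases, sum against $n'p_y$ and recall that $\sum_yp_yq_y=\alpha$.

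If $\log\mathbb E\,e^{\pm\theta Z_Q}\le V\theta^2$ for every $Q\in\mathcal Q$, then $\mathbb E\max_Q|Z_Q|\le(m+1)/\theta+V\theta$. Apply this to the centered sums $\sum_yT$ and $\sum_yG$ with $\theta=\theta_0\sqrt{m/N}$. Their expected maximal deviations are
$$\lesssim(1+\ell)\sqrt{Nm}.\tag{5}$$

*Fluctuation of the correction.* The term $(A/B)\zeta(B)-\zeta(A)$ is bounded by $6e^b$, and it vanishes unless $A\ge1$ and $A'\ge1$. The expected number of nonzero terms is therefore at most
$$\sum_y\min(1,\lambda,\lambda')\le K:=\min(k,N).$$
By Bernstein's inequality and a union bound, the expected maximal deviation of their sum is $\lesssim e^b(\sqrt{Km}+m)$. Put $\delta=m/N\le1$. Since $e^b\lesssim\delta^{-1/8}$, the AM–GM inequality bounds this by a constant times
$$K\delta^{1/4}+N\delta^{1/2}\lesssim K/L+\sqrt{Nm}.\tag{6}$$

Divide (5) and (6) by $n'\alpha$ and add (4). Since $K\le n\alpha$, we have $K/(n\alpha L)\lesssim\log(1+k/(n\alpha L))$. The theorem follows. ∎

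**Proof of the upper bound in Theorem 3.3.** The regret never exceeds $\ell$, so assume $m\le N$. The maximizer of $\hat d$ has regret at most $2\max_Q|\hat d(Q)-d(Q)|$. Apply Lemma 3.2 and Theorem 4.1. The Poisson sample size exceeds $n$ with probability at most $2/n$, which adds at most $2\ell/n$. ∎

## B Proof of the lower bound in Theorem 3.3

We may assume $N\ge C_0m$ for a large constant $C_0$. Indeed, $R$ is nonincreasing in $n$, and the claimed bound is already $\gtrsim\ell$ when $C_0m\le N\le C_0m+1$.

We use a sample of size $\mathrm{Poi}(n')$, now with $n'=2n$. A learner for $n$ samples runs in this model with additional regret at most $2\ell/n$. For large $C_0$, this is negligible compared with $\ell\sqrt{m/N}$. The *rate* of an event is $n'$ times its probability. The counts of the atom–symbol pairs are independent Poisson variables and form a sufficient statistic. By Lemma 3.2, the learner returns a candidate.

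### B.1 Poisson mixtures

Pinsker's inequality gives
$$\mathrm{TV}(\mathrm{Poi}(u),\mathrm{Poi}(u'))\le|u-u'|/\sqrt{u'}.\tag{7}$$

**Lemma B.1 (Moment Matching).** *Let $U,U'$ be nonnegative random vectors whose coordinate sums $|U|,|U'|$ are at most $r/20$. Suppose their mixed moments of total degree at most $r$ agree. Then the vectors of Poisson counts with rates $U$ and $U'$ are within total variation $(\mathbb E|U|+\mathbb E|U'|)\,e^{-r}$.*

*Proof.* Expand the exponential in $e^{-|u|}\prod_iu_i^{j_i}/j_i!$. Summed over all count vectors $j$, the parts of total degree $s$ have absolute values adding up to $(2|u|)^s/s!$. The degrees $s\le r$ cancel. The total variation is thus at most $\mathbb E|U|+\mathbb E|U'|$ times
$$\sum_{s>r}\frac{(r/10)^{s-1}}{s!}\le\frac12\sum_{s\ge r}(e/10)^s\le e^{-r}.\qquad∎$$

**Lemma B.2 (Extrapolation).** *Let $r\ge1$ be an integer, $\tau=1/(80r)$, $\Lambda=r/20$ and $0<a<\tau$.*

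*(i) There is a signed measure $v$ on $[2\tau,\Lambda]$ with $\|v\|\le4$ such that $\int p\,dv=p(a)$ for every polynomial $p$ of degree at most $r$.*

*(ii) There are probability measures $\nu_0$ on $\{a\}\cup[\tau,\Lambda]$ and $\nu_1$ on $[\tau,\Lambda]$ with equal moments up to degree $r$. Their mean is at most $14\tau$, and $\nu_0(\{a\})\ge1/5$.*

*Proof.* The affine map from $[2\tau,\Lambda]$ onto $[-1,1]$ sends $a$ to a point of absolute value at most $1+2/r^2\le\cosh(2/r)$. Outside $[-1,1]$, a polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ is dominated in absolute value by the Chebyshev polynomial $T_r$. Hence
$$|p(a)|\le\cosh(2)\max_{[2\tau,\Lambda]}|p|.$$
The Hahn–Banach and Riesz theorems give (i).

Applying (i) to a difference quotient gives
$$p(a)=p(\tau)-(\tau-a)\int\frac{p(\lambda)-p(\tau)}{\lambda-\tau}\,dv(\lambda)=:\int p\,d\chi.$$
The signed measure $\chi$ lives on $[\tau,\Lambda]$ and has total mass $1$. Since $\lambda\ge2\tau$ on the support of $v$, it satisfies $\|\chi\|\le9$ and $\int\lambda\,d|\chi|\le13\tau$. Thus $Z=\|\chi^+\|$ lies in $[1,5]$. Take $\nu_1=\chi^+/Z$ and $\nu_0=(\delta_a+\chi^-)/Z$. ∎

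### B.2 The partition and an exchange argument

Let $\beta_0\le1/4$ be a small absolute constant, fixed in B.3. Let $M\in\{m-2,m-1\}$ be even. We use $M$ *contested* atoms of equal mass $\pi$, and one atom $S_0$ with the remaining mass $\pi_0$. We set
$$M\pi=\begin{cases}2\beta,&\beta\le\beta_0,\\1-\beta_0/2,&\beta>\beta_0.\end{cases}$$
Then $M\pi\asymp\beta$, and each contested atom has rate $n_0=n'\pi\asymp N/m$. Choose $m_0$ so that $M_1:=\lfloor\beta_0M/2\rfloor\ge\beta_0M/4$.

A candidate is *split* if it wholly includes at least $M_1$ contested atoms and wholly excludes at least $M_1$. If $\beta>\beta_0$, every candidate is split, since it and its complement each have contested mass at least $\beta_0/2$.

If $\beta\le\beta_0$, call the smaller of $Q$ and its complement the *small side*. If it takes less than half its mass from $S_0$, both sides have contested mass at least $M\pi/4$. Therefore:
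$$\text{the small side of a candidate that is not split takes mass in }[\beta/2,\beta]\text{ from }S_0.\tag{8}$$

In both constructions below, contested atom $i$ has a uniform random *type* $\sigma_i\in\{0,1\}$. Types, parameters and data are independent across atoms, and the rest of the sample is independent noise. We count this noise and the learner's randomness as data.

**Lemma B.3 (Exchange).** *Let $\xi=\beta_0/64$. Suppose that for each contested atom $i$:*

*(a) the laws of its data under the two types are within total variation $\xi$;*

*(b) there are events $E_i^0,E_i^1$, determined by its parameters, with $\Pr(E_i^s\mid\sigma_i=s)\ge1-\xi$.*

*If the output is split, match $M_1$ included atoms to $M_1$ excluded atoms and choose $s\in\{0,1\}$, using only the data. Let $W$ count the matched pairs, with $i$ included and $j$ excluded, for which $E_i^s$ and $E_j^{1-s}$ hold. Otherwise, set $W=0$. If the output is split with probability at least $1/2$, then $\mathbb EW\ge\xi M$.*

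*Proof.* Let $e_i^s=(1/2-\Pr(E_i^s\mid\text{data}))_+$. By (a), $\mathbb E|\Pr(\sigma_i=s\mid\text{data})-1/2|\le\xi/2$. Together with (b), this gives $\mathbb E\,e_i^s\le\xi$.

Atoms remain independent given the data. A pair is thus counted with conditional probability at least $1/4-(e_i^s+e_j^{1-s})/2$. Summing over pairs, and bounding the errors by their sum over all atoms and both types, gives
$$\mathbb EW\ge M_1/8-M\xi\ge\xi M.\qquad∎$$

To prove a bound $\gtrsim\varepsilon$ with $\varepsilon\le\ell$, it now suffices to check (a), (b) and two further facts. Candidates that are not split must have regret $\gtrsim\ell$, and split outputs must have regret $\gtrsim\varepsilon W/M$.

### B.3 The first term

Let $Y\in\{0,1\}$, with $Y=0$ on $S_0$. On a contested atom, let $P(Y=1\mid X\in S_i)=1/2\pm\delta$ according to its type, where $\delta=c\sqrt{m/N}$ and $c$ is small. Condition (a) follows from (7). For (b), take $E_i^s=\{\sigma_i=s\}$.

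*Candidates that are not split.* Suppose $\beta\le\beta_0$, and let $z$ be the contested fraction of the small side. Then
$$P(Y=1)=\beta(1+O(\delta)),\qquad P(Y=1\mid\text{small side})=z/2+O(\delta).$$
Substitute these into $d=\sum_yp_yf(q_y/\alpha)$. As $\beta,\delta\to0$, uniformly over subgroups and types,
$$\frac d\ell=\begin{cases}z/2+o(1),&\alpha=\beta,\\ f(1-z/2)+o(1),&\alpha=1-\beta.\end{cases}$$
Both leading terms are strictly increasing in $z$, and $z=1$ is feasible. Fix $\beta_0$ small enough, and take $c$ small. By (8), candidates that are not split have $z\le1/2$, and hence regret $\gtrsim\ell$. We also obtain $D(\alpha)\gtrsim\ell$.

The last bound holds for $\beta>\beta_0$ as well. A subgroup spread evenly over the contested atoms raises the probability of $Y=1$ by a constant. Pinsker's inequality then gives $D(\alpha)\gtrsim1\asymp\ell$.

*Split outputs.* We may suppose $d(Q)\ge D(\alpha)/2$, since otherwise the regret is $\gtrsim\ell$. Put
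$$t=\mathrm{Cov}(1_Q,Y)/\beta\in[-1,1].$$
On a fixed instance, $d$ is a convex function of $t$ that vanishes at $0$. Since $f(u)\le(1+\ell)|u-1|$ on $[0,1/\alpha]$,
$$d(Q)\le2(1+\ell)\beta|t|/\alpha\lesssim\ell|t|.$$
Hence $|t|\gtrsim1$. Setting $\delta=0$ changes $t$ by at most $\delta M\pi/\beta\lesssim c$. For small $c$, the sign of $t$ can therefore be read from the output alone.

Choose $s$ so that exchanging a counted pair increases $|t|$. Exchanging all $W$ pairs increases it by $2\delta\pi W/\beta$. By convexity and $|t|\le1$, the deviation grows by at least
$$d(Q)\cdot2\delta\pi W/\beta\gtrsim\ell\delta W/M.$$
This proves $R\gtrsim\ell\sqrt{m/N}$.

### B.4 The second term

Put
$$\varepsilon=\min\Big\{\ell,\ \log\Big(1+\frac k{n\alpha L}\Big)\Big\},\qquad\rho=\frac k{NL}.$$
By B.3, we may assume $\varepsilon\ge C_1\ell\sqrt{m/N}$. We will choose a large constant $C_2$, then a new small constant $c$, and finally a large $C_1$. Since $\varepsilon\le\ell$ and $\varepsilon\le\rho(1-\alpha)\le\rho\ell$, the assumption gives
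$$\min(1,\rho)\ge C_1\sqrt{m/N},\qquad N\ge C_1^2m,\qquad k\ge C_1^2m.\tag{9}$$

**Step 1: Decoupling the objective.** Consider a symbol that receives rate $\lambda$ from atom $i$ and a *background* rate $w$. The background is shared among all atoms in proportion to their masses. Every subgroup of support $\alpha$ then contains exactly an $\alpha$ fraction of it. With $s=\lambda/(\lambda+w)$,
$$q_y=\alpha(1-s)+sx_i.$$
So the cost of this symbol depends only on $x_i$, and it is concave in $x_i$. Changing $x_i$ from $0$ to $1$ changes it by $\lambda\varphi(s)/n'$, where
$$\varphi(s)=\frac{\eta(\alpha+(1-\alpha)s)-\eta(\alpha-\alpha s)}{s}.$$
As $s\to1$, we have $\varphi(s)\to0$ uniformly in $\alpha$.

**Step 2: Choosing the scales.** Let $\theta=c\min(1,\rho)$. We choose $s_0\le1-e^{-60}$ so that $S=|\varphi(s_0)|$ satisfies
$$1\lesssim S\lesssim1+\ell,\qquad s_0\ge\beta,\qquad\theta/s_0\le30c\rho,\qquad\theta S\beta/\alpha\gtrsim c\,\varepsilon.\tag{10}$$

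If $\alpha\le1/30$, take $s_0=\max\{\alpha,\min(1/30,1/\rho)\}$. Then $\varphi(s_0)$ is an average of $\eta'(q)=\log(1/q)-1$ over a subinterval of $[\alpha(1-s_0),2s_0]$. Hence $\frac12\log(1/s_0)\le S\le\ell$. This gives (10), because
$$\min(1,\rho)\,\min\{\ell,\log\max(30,\rho)\}\gtrsim\min\{\ell,\log(1+\rho)\}\ge\varepsilon.$$

If $\alpha>1/30$, take $s_0=1-e^{-60}$. The first term in the numerator of $\varphi(s_0)$ is at most $e^{-60}$, and the second is at least $2e^{-60}$. Hence $e^{-60}\le S\le1$. Now (10) follows from $\varepsilon\lesssim(1-\alpha)\min(1,\rho)$ and $\beta/\alpha\ge1-\alpha$.

Let $r=\lceil2L\rceil$, and take $\tau$ and $\Lambda$ from Lemma B.2. Set
$$w=\frac{\tau}{C_2},\qquad a=\frac{ws_0}{1-s_0},\qquad J=\Big\lfloor\frac{\theta n_0}a\Big\rfloor,\qquad H=Ja.$$
Thus $\lambda=a$ corresponds to $s=s_0$. Choose $C_2$ so large that $a<\tau$ and
$$\Big|\varphi\Big(\frac\lambda{\lambda+w}\Big)\Big|\le\frac S{100}\qquad\text{for all }\lambda\ge\tau.\tag{11}$$
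By (9), $\theta n_0\gtrsim cC_1^2$. Hence $\theta n_0/2\le H\le\theta n_0$, and $H$ is as large as we wish.

**Step 3: The instances.** Each contested atom owns $J$ symbols with background rate $w$. Each atom, including $S_0$, also owns one *slack* symbol that no other atom emits. By (10), the number of non-slack symbols and the total background mass $\omega$ satisfy
$$MJ\lesssim\frac{\theta NL}{s_0}\lesssim ck,\qquad\omega=\frac{MJw}{n'}\le\frac{\theta M\pi}{s_0}\lesssim c.$$
For small $c$, and by (9), there are at most $k$ symbols in total, $\omega\le1/2$, and $\theta\le1/8$.

An atom of type $\sigma$ draws the rates $\lambda_y$ of its $J$ symbols independently. Their law is $(a/\lambda)\,\nu_\sigma(d\lambda)$ on $\lambda\ge a$, with the remaining probability at $0$. Under either type,
$$\mathbb E\sum_y\lambda_y=H,\qquad\sum_y\mathbb E\lambda_y^2\le14\tau H.\tag{12}$$
If $\sum_y\lambda_y>2H$, we reset these $J$ rates to zero. This happens with probability $O(1/H)$.

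The atom's slack symbol receives rate $n_0(1-\omega)-\sum_y\lambda_y\ge n_0/4$. The slack symbol of $S_0$ receives mass $\pi_0(1-\omega)$. Every instance therefore has exactly the prescribed $P_X$.

**Step 4: The types are indistinguishable.** We may tell the learner which observations come from the background, since this only helps it. Those observations are independent noise.

Compare an atom's remaining data with an ideal version, in which there is no reset and the slack count is an independent $\mathrm{Poi}(n_0(1-\omega)-H)$ variable. By (7) and (12), the total variation between the two versions is $O(1/H+\sqrt c)$.

The two laws of $\lambda_y$ have equal moments up to degree $r$. Applying Lemma B.1 to each of the $J$ symbols shows that the ideal versions for the two types are within total variation
$$2He^{-r}\lesssim m/N\le C_1^{-2}.$$
This proves condition (a).

**Step 5: The types have different costs.** By Step 1, the cost is a sum of concave functions, one for each coordinate $x_i$. Slack symbols cost nothing at $x_i\in\{0,1\}$. The function for atom $i$ therefore changes by $\Delta_i/n'$ between $0$ and $1$, where
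$$\Delta_i=\sum_{y:\,\lambda_y>0}\lambda_y\,\varphi\Big(\frac{\lambda_y}{\lambda_y+w}\Big),\qquad|\Delta_i|\le2HS.$$

Let $\kappa$ be the sign of $\varphi(s_0)$, and consider $\kappa\Delta_i$ before the reset. By Lemma B.2 and (11), its mean is at least $0.19HS$ for type $0$ and at most $0.01HS$ for type $1$. By (12), its variance is at most $14\tau HS^2$. Since $H$ is large, Chebyshev's inequality proves condition (b) for
$$E_i^0=\{\kappa\Delta_i\ge0.15HS\},\qquad E_i^1=\{\kappa\Delta_i\le0.05HS\}.$$

**Step 6: Bounding the regret.** For a split output, take $s=0$ in Lemma B.3 if $\kappa=1$, and $s=1$ otherwise. Exchanging a counted pair lowers the cost by at least $HS/(10n')$. By (1) and (10), the regret is at least
$$\frac{WHS}{10n'\alpha}\gtrsim\frac WM\cdot\frac{\theta S\beta}\alpha\gtrsim c\,\varepsilon\,\frac WM.$$

Now suppose the candidate is not split. Then $\beta\le\beta_0$ and $\pi_0\ge1/2$. By (8), the slack symbol of $S_0$ alone costs
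$$(1-\omega)\,\pi_0\,\eta(x_0)\gtrsim\alpha\ell.$$
Compare with a candidate whose small side consists of $M/2$ whole contested atoms. It pays nothing for that symbol. By concavity, its other costs exceed those of our candidate by at most
$$\sum_i|\Delta_i|/n'\le2\theta M\pi S\lesssim c\,\alpha\ell.$$
For small $c$, the regret is thus $\gtrsim\ell$.

Lemma B.3 now gives $R\gtrsim\varepsilon$. Together with B.3, this proves Theorem 3.3. ∎

**Proof of Corollary 3.4.** Put $u=n/m$. For fixed $\alpha$, the rate (2) tends to zero exactly when $u\to\infty$ and $u\log(e+u)\gg k/m$. Inverting $u\mapsto u\log(e+u)$ gives the claim. ∎

## C Proof of Theorem 3.5

We hide one informative feature among many decoys of small total mass. Fix a small $\gamma>0$ and a large integer $J$. The atoms are the $2^J$ values of independent $\mathrm{Bernoulli}(\alpha)$ features $X_1,\dots,X_J$. An additional uniform feature makes them divisible.

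It suffices to treat $n=\lfloor ck/\log k\rfloor$, with Poisson sampling of mean $n'=2n$ and outputs of support $\alpha$. All $o(1)$ terms refer to $k\to\infty$. Let $r=\lceil2\log k\rceil$ and $a=(1-2\gamma)n'/k$. With $\tau$ as in Lemma B.2, we have $a/\tau\lesssim c$. For small $c$, part (i) of that lemma provides a measure $v$.

**Step 1: The prior.** Draw $j^*$ uniformly from $\{1,\dots,J\}$, and set
$$\mu_{j^*}=\delta_a+(a/\lambda)^2\,v^-(d\lambda),\qquad\mu_j=(a/\lambda)^2\,v^+(d\lambda)\quad(j\ne j^*).$$
All the $\mu_j$ have the same moments of degrees $2,\dots,r$. Their combined mass $Z=1+O(Jc^2)$ and their combined first moment do not depend on $j^*$.

For each of $k-1$ symbols, independently draw $(j,\lambda)$ from $\mu_j(d\lambda)/Z$ and draw a bit $z\sim\mathrm{Bernoulli}(\alpha)$. Give the symbol rate $\lambda$, spread over the atoms according to $P_X(\cdot\mid X_j=z)$. Call it *genuine* if $\lambda=a$, which forces $j=j^*$. The last symbol is a slack symbol that takes the remaining rate of each atom.

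The genuine symbols have expected mass $(1-2\gamma)(1-1/k)/Z$. The other non-slack symbols have expected mass $O(Jc)$. Choose $c$ so that, for large $k$, the first quantity is at least $1-5\gamma/2$ and their sum is at most $1-\gamma$.

Averaging $P_X(\cdot\mid X_j=z)$ over $z$ returns $P_X$. Hence the expected slack rate of atom $i$ is at least $\gamma n'\pi_i$ and does not depend on $j^*$. Each slack rate, and also the total genuine rate, has variance at most
$$k\,\mathbb E\lambda^2\lesssim kJa^2=o(n').$$
With probability $1-o(1)$, all slack rates are therefore nonnegative and the genuine mass is at least $1-3\gamma$. We condition the prior on this event.

**Step 2: The sample does not reveal $j^*$.** By (7) and the variance bound, we change the law of the data by $o(1)$ if we remove the conditioning and replace the slack rates by their means.

The mixed moments of a symbol's rate vector, up to degree $r$, do not depend on $j^*$. In degree one, this follows by averaging over $z$. In higher degrees, it follows from the equal moments of the $\mu_j$. By Lemma B.1, the laws of the data for different $j^*$ are within total variation
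$$2n'e^{-r}+o(1)=o(1).$$

**Step 3: Comparing deviations.** The subgroup $\{X_{j^*}=1\}$ has $q_y\in\{0,1\}$ for every genuine symbol. By (1), $D(\alpha)\ge\ell-3\gamma/\alpha$.

For any $Q$ of support $\alpha$, let
$$e_j(Q)=\max_z\big(P(X\in Q\mid X_j=z)-\alpha\big)^2\le\mathrm{Cov}(1_Q,X_j)^2/\beta^2.$$
Bessel's inequality gives $\sum_je_j(Q)\le\alpha^2(1-\alpha)^2/\beta^2\le1$. By Step 2, $\mathbb E\,e_{j^*}(\hat Q)\le1/J+o(1)$. Since $f(u)\le(u-1)^2$,
$$\mathbb E\,d(\hat Q)\le\frac{3\gamma+1/J}{\alpha^2}+o(1).$$
Taking $\gamma$ small and $J$ large completes the proof. ∎

## D Proof of Proposition 4.2

The upper bound follows from Theorem 4.1, as in Appendix A. For the lower bound, put $\rho=k/(n\alpha)$ and $\varepsilon=\min\{\ell,\log(1+\rho)\}$. By Theorem 3.3, we may assume $\varepsilon\ge C_1\ell/\sqrt N$ for a large constant $C_1$. This makes both $N$ and $k$ large. For a small constant $c$, set
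$$\theta=c\min(1,\rho),\qquad u=\min\{1/\alpha,\max(1,\rho)\},\qquad G=\theta\alpha\log(1+u)\gtrsim c\,\alpha\varepsilon.$$

Take atoms $S_1,S_2,S_3$ of masses $\alpha,\alpha,1-2\alpha$, and distribute their mass as follows.

- On $k-4$ symbols, $S_2$ spreads mass $\theta\alpha$ evenly, and $S_3$ spreads $u$ times as much.
- On one further symbol, $S_1$ puts mass $\theta\alpha/2$, and $S_3$ puts $u$ times as much.
- Each atom puts its remaining mass on a symbol of its own.

The candidates are $S_1$, $S_2$ and a piece of $S_3$. The first two have costs $G/2$ and $G$. The third costs at least $\alpha\ell/4\ge G$ through the symbol of $S_3$ alone.

The plug-in learner minimizes the empirical cost $\frac1{n'}\sum_yA_y\log(B_y/A_y)$, where $n'=n/2$. Since $A\log(B/A)\le A(B-A)$ for integers $0\le A\le B$, the empirical cost of $S_2$ has mean at most
$$\theta\alpha\cdot\frac{n'u\theta\alpha}{k-4}\le c\,\theta\alpha\le2cG.$$

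Only one symbol contributes to the empirical cost of $S_1$. By the proof of Theorem 4.1 for a single subgroup, its expected error is $\lesssim\alpha\ell/\sqrt N\lesssim G/(cC_1)$.

Choose $c$ small and then $C_1$ large. By Markov's inequality, with probability at least $3/4$ the empirical cost of $S_2$ is below $G/4$ and that of $S_1$ is above $G/4$. Allowing for the event that the Poisson sample size exceeds $n$, the learner misses $S_1$ with probability at least $1/2$. Its regret is then at least $G/(2\alpha)\gtrsim\varepsilon$. ∎
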